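# Trees versus Chains: The VC Dimension of Structural Mixtures of ReLU Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

S'MoRE (Zeng et al., 2025) routes each token through a depth-$L$ tree of low-rank experts with fan-out $f$. Raising $f$ from 1 (a chain) to 2 adds no parameters, yet it can make the number of routing trees doubly exponential in $L$. We ask how much statistical capacity this adds. For one ReLU adapter with a scalar readout, $P$ parameters and width $w$, we prove that the VC dimension is
$$O\big(PL(\log 2w+\log 2f\cdot\log 2L)\big).$$
The router may be learned with binary gate weights, or frozen with arbitrary real ones. For a learned router and bounded fan-out, in the parameter-efficient regime, the bound is tight: the VC dimension is $\Theta(PL\log w)$, and **a chain already attains this order**. The standard technique leaves an extra term $PL^2$ for trees. We remove it with a counting theorem for trees of adaptive polynomial tests. The same theorem gives VC dimension $O(PL\log 2L)$ for every weight-tied ReLU network of depth $L$ and bounded fan-in, however many units it has. Trees do add computation: evaluating the adapter is PSPACE-hard for $f=2$ and takes polynomial time for $f=1$.

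## 1 Introduction

Mixture-of-Experts (MoE) adapters aim to obtain more capacity from a fixed parameter budget. S'MoRE pursues this aim by connecting its experts. It has $L$ layers of $s$ experts, and every activated expert selects $f$ children in the layer below. Zeng et al. (2025) measure the benefit by *structural flexibility* $\Gamma$, the number of different outputs that routing can produce for one token. With binary gate weights, an ideal router and an MLP activation, they prove
$$\Gamma=\binom sf^{1+f+\dots+f^{L-1}}.$$
They interpret this as the capacity of exponentially many experts.

Structural flexibility counts the choices open to the router. It does not say how many independent labels the model can fit, or how many samples are needed to learn it. The VC dimension measures both. We therefore ask how far the advantage of a tree over a chain extends to the VC dimension.

The standard technique does not settle this. It fixes the activation pattern one level at a time, and pays about $P\log U$ for a level with $U$ units (Bartlett et al., 1998, 2019). An unrolled routing tree has up to $wf^L$ units per level, which gives
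$$O(PL\log w+PL^2\log f).$$
The second term leaves room for a gain that grows with depth. Such a gain is plausible, since one level has enough units to read about $L$ bits from a parameter.

**Proposed work.** We show that this gain does not occur. A level can learn many bits, but a tree of bounded fan-out spreads them slowly, so most units in the next level cannot use them. We turn this observation into a counting theorem that holds in any parameter dimension. A bit-extraction construction then gives a matching lower bound inside the S'MoRE architecture. Table 1 summarizes the outcome.

*Table 1: ReLU S'MoRE with a learned router and binary gate weights, in the parameter-efficient regime of §3.1.*

| | Chain ($f=1$) | Tree ($f=2$) |
|---|---|---|
| $\log$ of the number of routing trees | $L\log s$ | $(2^L-1)\log\binom s2$ |
| VC dimension, standard technique | $O(PL\log w)$ | $O(PL\log w+PL^2)$ |
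| VC dimension, this paper | $\Theta(PL\log w)$ | $\Theta(PL\log w)$ |
| Evaluation | polynomial time | PSPACE-hard |

## 2 Background and Related Work

**Capacity of MoE models.** Boix-Adserà and Rigollet (2025) prove approximation separations between flat MoEs in terms of the number of expert combinations. Su et al. (2026) count the linear regions of MoE layers. On the statistical side, Nguyen et al. (2026) count the routing patterns of a linear top-$K$ router, and Ghosh et al. (2026) prove oracle inequalities for dense and sparse mixtures. Zoubeirou a Mayaki (2026) treats MoE transformers by a union bound over routing patterns. Our difficulty is a different one, and it remains when the routing is fixed: each parameter is reused at exponentially many nonlinear units.

**VC dimension of deep networks.** Goldberg and Jerrum (1995) bound the VC dimension by counting sign patterns of polynomials. Bartlett et al. (1998, 2019) apply this level by level, and obtain nearly tight bounds for ReLU networks without weight tying. Their argument also applies with tying, and it gives the best earlier bound we know for S'MoRE. Our lower bound adapts their bit extraction. Weight tying has been studied for recursive networks by Hammer (2001) and for graph networks by Morris et al. (2023).

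**Parametric search.** Our upper bound is inspired by Cole (1987). He accelerates the parametric search of Megiddo (1983) by working on all levels of a network at once, which replaces "depth times log-width" by "depth plus log-width". Agarwal et al. (1993) extend this to fixed dimension. Each step of these methods settles a constant fraction of the pending comparisons with certainty. We know of no sufficiently cheap step of that kind for polynomials of degree $L$ in $P$ variables. We instead allow errors, using the packing argument of Dudley (1978), and repair them on a binary-counter schedule in the style of Bentley and Saxe (1980).

### 2.1 Preliminaries

**S'MoRE formulation.** Let $x\in\mathbb R^d$ be the token, $r$ the expert rank, and $d_\ell=\ell sr$. Layer $\ell\in\{0,\dots,L-1\}$ has a matrix $W_\ell\in\mathbb R^{d_{\ell+1}\times d_\ell}$. Its expert $n\in[s]$ has matrices $A_\ell^n\in\mathbb R^{r\times d}$ and $B_\ell^n\in\mathbb R^{d_{\ell+1}\times r}$.

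A node $v$ at depth $L-1-\ell$ selects a set $\mathcal N(v)$ of $f$ experts from layer $\ell$. Writing $vn$ for its children, it computes
$$x_v=\sum_{n\in\mathcal N(v)}\alpha_{vn}\,\mathrm{ReLU}\big(B_\ell^nA_\ell^nx+W_\ell\,x_{vn}\big).\tag{1}$$
Leaves carry the empty vector. We study the scalar output
$$h_\theta(x)=u^\top W_{\rm proj}\,x_{\rm root},$$
where $u\ne0$ is fixed and $\theta\in\mathbb R^P$ lists the trainable parameters. The number $P$ does not depend on $f$.

**Routers.** We consider two kinds.

- A *learned router* is the top-down router of Zeng et al. It concatenates a linear projection of $x$ with the key vectors of the experts on the path to $v$. A ReLU MLP with one hidden layer, one for each $\ell$, maps this to a vector. Experts are scored by the inner product of that vector with their keys, and the top $f$ are selected, with ties broken by index. All router dimensions are at least 2. Selected experts have $\alpha_{vn}=1$, as in the capacity theorems of Zeng et al.
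- A *frozen router* is any rule, independent of $\theta$, that assigns to each token a routing tree and real weights $\alpha_{vn}$. This includes frozen softmax routers.

The *width* $w$ is the larger of $d_L$ and the hidden width of the learned router, if there is one. In particular $s,L\le w$.

**Capacity.** The *pseudo-dimension* is the largest $m$ for which there are tokens $x_i$ and thresholds $y_i$ such that $(\mathbf 1[h_\theta(x_i)>y_i])_{i\le m}$ takes all $2^m$ values. The *VC dimension* is defined in the same way with all $y_i=0$, so it is no larger. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Capacity of Structural Mixture

All proofs are in Appendix A.

### 3.1 Model Capacity

**Theorem 3.1.** *With a learned or a frozen router, the pseudo-dimension of ReLU S'MoRE is at most*
$$C\,PL\,(\log 2w+\log 2f\cdot\log 2L).$$

**Theorem 3.2.** *Let $L\ge3$, $d_L\ge18$ and $d\ge2d_L$. With a learned router and any $1\le f\le s$, the VC dimension of ReLU S'MoRE is at least*
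$$\tfrac1{24}\,d\,d_L\,L\,\lfloor\log_4(2d_L/9)\rfloor .$$

The parameter count is $2dd_L+\sum_\ell d_\ell^2$, plus the router. S'MoRE is designed so that the first term dominates. Accordingly, we call an architecture *parameter-efficient* if it meets the conditions of Theorem 3.2 and has $P\le4dd_L$ and $w=d_L$.

**Corollary 3.3.** *Fix a parameter-efficient ReLU architecture with a learned router, and let $\mathrm{VC}_f$ be its VC dimension at fan-out $f$. Then*
$$c\,PL\log w\ \le\ \mathrm{VC}_f\ \le\ C\,PL\log w\cdot\log 2f .$$
*In particular, $\mathrm{VC}_f/\mathrm{VC}_1=O(\log 2f)$, uniformly in the depth, the rank and the number of experts.*

The upper bound also limits how many independent experts the model can replace.

**Corollary 3.4.** *Let $d\ge4$. Suppose a ReLU S'MoRE architecture with a learned or frozen router can match, on every finite token set, the sign of every top-1 mixture of $N$ scalar linear experts with a linear router. Then*
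$$P\ \ge\ \frac{c\,Nd}{L\log 2w\cdot\log 2f}.$$

For bounded fan-out in the parameter-efficient regime, this gives $N=O(d_LL\log d_L)$. So the exponentially many experts that S'MoRE emulates cannot be chosen independently.

### 3.2 Trees of Polynomial Tests

Theorem 3.1 uses only the following structure.

A *query* is a list of $w$ polynomials in $\theta\in\mathbb R^P$, each of degree at most $\delta$, where $\delta\ge1$. Its *answer* at $\theta$ is their sign vector in $\{-,0,+\}^w$. A *test tree* is a rooted tree with at most $H$ levels and at most $f$ children per node. Each node asks one query, which may be an arbitrary function of the answers of its strict descendants. Thus $\theta$ determines all answers, from the leaves upward.

**Theorem 3.5.** *Consider any $m$ test trees with a common parameter $\theta\in\mathbb R^P$. Let $k\ge0$ be an integer and put $T=3H+k$. Then $\mathbb R^P$ has a partition into $M$ cells, where*
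$$\log M\le C\,PT\,\big(\log(\delta w)+\log 2f\cdot\log T\big),$$
*with the following property. Each cell contains a point $z$ such that, for every $\theta$ in the cell, at most $2^{-k}m$ of the trees have a node whose answers at $\theta$ and $z$ differ.*

The proof has three ideas.

*First*, approximate knowledge is cheap. Fixing all but an $\eta$ fraction of the answers to a given collection of queries costs $O(P\log(\delta w/\eta))$ bits, whatever the size of the collection.

*Second*, errors spread slowly. We refine the partition in rounds, and use the representative of each cell to guess which queries are asked at all levels. A changed answer alters only the queries of its ancestors. The altered queries can be identified, so we measure accuracy relative to them alone, even when they are rare.

*Third*, high accuracy is seldom needed. It suffices that queries which appeared $j$ rounds ago have an error rate exponentially small in $j$. For bounded $f$, that accuracy costs about $Pj$ extra bits, but we buy it only once every $j$ rounds. Each of the $O(\log T)$ scales therefore costs $O(PT)$ in total.

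### 3.3 Model Variants

Theorem 3.5 applies to other forms of weight sharing. A *tied network* is a feed-forward network of ReLU or linear units in which every weight and bias is a constant or a coordinate of $\theta$. The graph and the assignment of weights may depend on the input. Its *fan-in* is the largest number of other units read by one unit; input features are not counted.

**Corollary 3.6.** *A tied network with $P$ parameters, depth at most $L$ and fan-in at most $f$ has pseudo-dimension $O(PL\log 2f\cdot\log 2L)$.*

This covers ReLU recursive networks on trees of bounded arity, dilated convolutions, and node classification by sum-aggregation message passing on graphs of bounded degree. For example, take a dilated convolutional network with receptive field $n$, a bounded number of channels, and $P,L=O(\log n)$. The level-by-level bound is $O(\log^3n)$, and ours is $O(\log^2n\cdot\log\log n)$.

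### 3.4 Computation Cost

One might suspect that Theorem 3.1 holds because the tree can be efficiently rewritten as a small ordinary network. This is impossible unless $\mathrm P=\mathrm{PSPACE}$.

**Proposition 3.7.** *Given integer parameters of a ReLU S'MoRE with a learned router, $s=4$ and $f=2$, and an integer token $x$, deciding whether $h_\theta(x)>0$ is PSPACE-hard. For $f=1$ the problem is solvable in polynomial time.*

## 4 Conclusion

For ReLU S'MoRE with a learned binary-gated router and bounded fan-out, the VC dimension in the parameter-efficient regime is $\Theta(PL\log w)$. Depth raises the capacity per parameter by the factor familiar from ordinary networks. Bounded branching changes it by at most a constant factor, although it greatly increases both the number of routing trees and the computation that the adapter can express. For the same reason, bounded branching costs at most a constant factor in distribution-free sample complexity for classification.

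## A Details of Theoretical Analysis

### A.1 Two counting tools

**Lemma A.1** (Warren, 1968; in this form, Goldberg and Jerrum, 1995). *Any $n\ge P$ polynomials on $\mathbb R^P$ of degree at most $\delta$ realize at most $(8e\delta n/P)^P$ sign vectors in $\{-,0,+\}^n$.*

The next lemma is Dudley's argument, which we include for completeness.

**Lemma A.2.** *Let $\nu$ be a finitely supported probability distribution on queries, and let $0<\eta\le1$. Then $\mathbb R^P$ can be split into at most $(110\,\delta w/\eta)^{2P}$ parts such that any two points in one part give different answers with $\nu$-probability at most $\eta$.*

*Proof.* The probability of different answers is a pseudometric on $\mathbb R^P$ with finitely many equivalence classes. Take a maximal set of points at pairwise distance greater than $\eta/2$, and let $M$ be its size. Assign every point to a member within distance $\eta/2$. This gives $M$ parts of diameter at most $\eta$.

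If $\ln M\le P$, we are done. Otherwise draw $n=\lceil4\ln M/\eta\rceil$ independent queries, so that $P\le n\le5\ln M/\eta$. A given pair of members agrees on all of them with probability at most $e^{-n\eta/2}\le M^{-2}$. Hence some draw distinguishes all pairs, and Lemma A.1 gives $M\le(8e\delta wn/P)^P$.

With $a=(\ln M)/P$, this yields $e^a\le40e\,\delta wa/\eta$. Since $a\le e^{a/2}$, we obtain $e^{a/2}\le110\,\delta w/\eta$. ∎

### A.2 Proof of Theorem 3.5

Give the roots level $H$, their children level $H-1$, and so on. Every level of the forest has at most $U=mf^H$ nodes, and level 0 is empty.

Let $q_v[\theta]$ be the query that $v$ asks when the parameter is $\theta$. Say that $v$ *separates* $\theta$ and $\theta'$ if some node in its subtree, possibly $v$ itself, has different answers under them. By the definition of a test tree,
$$q_v[\theta]\ne q_v[\theta']\quad\Longrightarrow\quad\text{some child of }v\text{ separates }\theta\text{ and }\theta'.\tag{2}$$

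**Stage 1: Constructing the partitions.** We build nested partitions in rounds $t=0,\dots,T$, starting from the single cell $\mathbb R^P$. In every cell we choose an arbitrary representative point. A round-$t$ cell $\Theta_t$ determines a chain $\Theta_0\supseteq\dots\supseteq\Theta_t$, with representatives $z_0,\dots,z_t$.

Along this chain, define *cohorts* of nodes. The cohort $K(\ell,0)$ contains all nodes of level $\ell$. For $\tau\ge1$, let
$$K(\ell,\tau)=\{v\text{ of level }\ell:\ q_v[z_\tau]\ne q_v[z_{\tau-1}]\}.$$
The *stored query* of $v$ in $K(\ell,\tau)$ is $q_v[z_\tau]$. It is a fixed list of polynomials, so it has an answer at every point.

In round $t\ge1$ we split each cell $\Theta_{t-1}$ as follows. Its chain defines at most $HT$ nonempty cohorts $K(\ell,\tau)$ with $\tau\le t-1$. Let $\nu$ choose one of them uniformly, choose a uniform node in it, and return the stored query. Let $\pi(t)$ be the largest power of two that divides $t$. Apply Lemma A.2 with
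$$\eta_t=\frac{(4f)^{-2\pi(t)}}{HT},$$
and keep the nonempty intersections of the parts with $\Theta_{t-1}$. Each cohort is chosen with probability at least $1/(HT)$. So two points of a new cell disagree on at most a $(4f)^{-2\pi(t)}$ fraction of each cohort's stored queries.

It follows that for all $\tau\le t$ and all $\theta,\theta'\in\Theta_t$,
$$\#\{v\in K(\ell,\tau):\ q_v[z_\tau]\text{ has different answers at }\theta,\theta'\}\le(4f)^{-(t-\tau)}|K(\ell,\tau)|.\tag{3}$$
This is trivial for $\tau=t$. Otherwise choose $i$ with $2^i\le t-\tau<2^{i+1}$. The interval $(\tau,t]$ contains a multiple $t'$ of $2^i$, and $2\pi(t')>t-\tau$. Round $t'$ included the cohort $K(\ell,\tau)$, and $\Theta_t\subseteq\Theta_{t'}$. This proves (3).

**Stage 2: Bounding the errors.** We use induction on the level $\ell$.

*Induction hypothesis.* For every $t\le T$, every cell $\Theta_t$ and every $\theta\in\Theta_t$, the number of level-$\ell$ nodes that separate $\theta$ and $z_t$ is at most
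$$U(5f)^\ell(2f)^{-t}.\tag{4}$$

*Base case.* Level 0 has no nodes.

*Induction from $\ell-1$ to $\ell$.* Put $E=U(5f)^{\ell-1}$. We first bound the cohorts. For $\tau\ge1$, by (2), each node of $K(\ell,\tau)$ has a child that separates $z_\tau$ and $z_{\tau-1}$. Different nodes have different children, and $z_\tau\in\Theta_{\tau-1}$. The hypothesis therefore gives
$$|K(\ell,\tau)|\le E\,(2f)^{1-\tau}.\tag{5}$$
This also holds for $\tau=0$, since $|K(\ell,0)|\le U$.

Now let $v$ be a level-$\ell$ node that separates $\theta$ and $z_t$. There are two cases.

1. Some child of $v$ separates them. By the hypothesis, there are at most $E(2f)^{-t}$ such nodes $v$.
2. No child separates them. Then $q_v[\theta]=q_v[z_t]$ by (2), and this query has different answers at $\theta$ and $z_t$. Let $\tau\le t$ be the last index with $v\in K(\ell,\tau)$. Then $q_v[z_t]=q_v[z_\tau]$, so $v$ is counted in (3) with $\theta'=z_t$.

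By (3) and (5), the total is at most
$$E(2f)^{-t}+\sum_{\tau=0}^t(4f)^{-(t-\tau)}E(2f)^{1-\tau}
=E(2f)^{-t}\Big(1+2f\sum_{j=0}^t2^{-j}\Big)\le5fE\,(2f)^{-t}.$$
This proves (4).

Take $\ell=H$ and $t=T=3H+k$. The number of roots that separate $\theta$ and $z_T$ is at most
$$m\,(5f^2)^H(2f)^{-3H-k}\le2^{-k}m,$$
as required.

**Stage 3: Counting the cells.** At most $T/2^i$ rounds have $\pi(t)=2^i$, so $\sum_{t\le T}\pi(t)\le T(1+\log_2T)$. Multiplying the bounds of Lemma A.2 over the rounds gives
$$\ln M\le2PT\Big(\ln(110\,\delta wHT)+2(1+\log_2T)\ln4f\Big).$$
Since $H\le T$ and $T\ge3$, this is the stated bound. ∎

**Consequence.** Suppose each tree outputs a binary label that is determined by its answers, and take $k=2$. Every label vector then lies within Hamming distance $m/4$ of one of $M$ vectors. By Hoeffding's inequality, such a Hamming ball has at most $2^me^{-m/8}$ points. Hence the number of label vectors is at most
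$$2^m\exp\Big(-\frac m8+C\,PH\big(\log(\delta w)+\log2f\cdot\log2H\big)\Big).\tag{6}$$

### A.3 Proof of Theorem 3.1

Suppose that tokens $x_1,\dots,x_m$ with thresholds $y_1,\dots,y_m$ admit all $2^m$ labelings. We may assume $m\ge P$. Write
$$D=L(\log2w+\log2f\cdot\log2L).$$

**Frozen router.** The routing tree of $x_i$ becomes a test tree with $H=L+1$ levels. A non-root node $vn$ asks for the signs of the coordinates of
$$B_\ell^nA_\ell^nx_i+W_\ell\,x_{vn},$$
padded with zero polynomials to length $w$.

Once the answers of its descendants are fixed, each ReLU below it acts as the identity or as zero. By (1) and induction on $\ell$, these coordinates are then polynomials in $\theta$ of degree at most $\ell+2$. The root asks for the sign of $h_\theta(x_i)-y_i$, which has degree at most $L+2$.

By (6), there are at most $2^m\exp(-m/8+CPD)$ labelings. Therefore $m\le8CPD$.

**Learned router.** We first count the routings of the sample. A token has at most $Ls^{L-1}$ possible ancestor paths, whether or not they are activated.

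For a fixed token and path, the router's hidden pre-activations are polynomials in $\theta$ of degree at most 2. Once their signs are fixed, the scores are polynomials of degree at most 4. The signs of the pairwise score differences then determine every selection.

Each of these two steps involves at most $mLs^Lw$ polynomials. By Lemma A.1, the sample has at most
$$R=(32e\,mLs^Lw/P)^{2P}$$
routings. Each routing, with all weights equal to 1, defines a frozen router on the sample. Summing the previous count over the routings gives
$$2^m\le R\,2^m\exp(-m/8+CPD).$$
Since $s,L\le w$, this implies
$$\frac{m}{8P}\le2\ln\frac mP+O(D),$$
and so $m=O(PD)$. ∎

### A.4 Proof of Theorem 3.2

Set
$$h=\lfloor L/2\rfloor,\qquad J=L-h-1,\qquad b=\lfloor\log_4(2d_L/9)\rfloor,\qquad Q=2^b,\qquad I=d-hsr-J.$$
The hypotheses give
$$hsr\ge d_L/3,\qquad J\ge L/4,\qquad b\ge1,\qquad I\ge d/2,\qquad 2Q^2+1\le d_L/2.$$

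**Tokens.** A *slot* is a triple $\lambda=(\ell,n,k)$ with $0\le\ell<h$, $n\in[s]$ and $k\in[r]$. There is one token $x=(\xi,\zeta,\gamma)$ for each choice of $i\in[I]$, a slot $\lambda$, a digit position $j\in[J]$, and a bit position $\kappa\in\{0,\dots,b-1\}$.

Here $\xi\in\mathbb R^I$ and $\zeta\in\mathbb R^{hsr}$ are the one-hot vectors of $i$ and $\lambda$. The vector $\gamma\in\mathbb R^J$ has $\gamma_t=\mathbf 1[t<j]$ for $t<J$, and $\gamma_J=\kappa$. The number of tokens is $I\cdot hsr\cdot J\cdot b\ge dd_LLb/24$.

Fix any labeling of these tokens. Let $a_{i,\lambda}\in[0,1)$ be the number with $J$ base-$Q$ digits in which bit $\kappa$ of digit $j$ is the label of token $(i,\lambda,j,\kappa)$.

**Routing.** In every layer, take the keys to be the same $s$ distinct unit vectors in the positive quadrant of a coordinate plane. Let the projection map $x$ to the key of the expert $n$ named in $\lambda$. This is linear in $\zeta$. Let each MLP pass this vector unchanged and ignore the ancestors.

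Every node then selects the same $f$ experts, and $n$ is among them. In particular, all nodes of one depth have the same value.

**Stage 1: Reading the stored number.** In a layer $\ell<h$, let pre-activation $k\le r$ of expert $n$ be
$$\sum_{i'}a_{i',(\ell,n,k)}\,\xi_{i'}-\sum_{\lambda'\ne(\ell,n,k)}\zeta_{\lambda'}.$$
These $r$ linear forms need rank at most $r$. After the ReLU, the result is $a_{i,\lambda}$ if $(\ell,n,k)=\lambda$, and zero otherwise.

For $\ell\ge1$, use $W_\ell$ to set pre-activation $r+1$ to $1/f$ times the coordinate sum of the incoming value. Set all other pre-activations to zero. After $h$ layers, the coordinates of the value sum to $a_{i,\lambda}$.

Layer $h$ outputs $(a_{i,\lambda},1,0,\dots,0)$. Its first coordinate is copied in the same way. Its second comes from the rank-one term $\frac1f\sum_{\lambda'}\zeta_{\lambda'}$.

**Stage 2: Extracting the bit.** Suppose that a number $z$ and the constant 1 are linear functions of the current value. Let $g$ be a function whose domain consists of at most $Q^2$ intervals, on each of which it is affine. We claim that one more layer makes $g(z+\gamma_t)$ and 1 linear functions of the new value.

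Only finitely many arguments occur. Interpolate linearly through the smallest and largest argument in each interval. This gives constants $\beta_p,\mu_p$ such that, at every argument $y$ that occurs,
$$g(y)=\beta_0+\sum_{p=1}^{2Q^2}\beta_p\,\mathrm{ReLU}(y-\mu_p).$$
Give every expert the pre-activations $(z+\gamma_t-\mu_p)/f$, together with one equal to $1/f$. Their direct dependence on the token has rank one, and the rest is supplied by $W_\ell$. The width suffices, since each remaining layer has at least $d_L/2\ge2Q^2+1$ coordinates. Summing over the $f$ children proves the claim.

Start from $z=a_{i,\lambda}$. For $t=1,\dots,J-1$, apply the claim with
$$g(y)=y\ \text{ on }[0,1),\qquad g(y)=Qy-\lfloor Qy\rfloor\ \text{ on }[1,2).$$
This function has $Q+1\le Q^2$ pieces. It removes the leading digit of $z$ when $\gamma_t=1$, and leaves $z$ unchanged when $\gamma_t=0$. Afterwards, the leading digit of $z$ is digit $j$ of $a_{i,\lambda}$.

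In the last layer the argument is $y=z+\kappa$. Let $g(y)$ be bit number $\lfloor y\rfloor$ of the integer $\lfloor Q(y-\lfloor y\rfloor)\rfloor$. This function has $Qb\le Q^2$ pieces, and its value is the label of the token. Since $u^\top W_{\rm proj}$ can be any linear functional, we can make $h_\theta(x)$ equal to that label. ∎

### A.5 Proofs of the corollaries

**Corollary 3.3.** The lower bound follows from Theorem 3.2, since $dd_L\ge P/4$ and $w=d_L\ge18$. The upper bound follows from Theorem 3.1, since $L\le w$. ∎

**Corollary 3.4.** Choose distinct unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^2$, and consider the tokens $(e_i,\omega_n)$ for $i\in[d-2]$ and $n\in[N]$. The linear router with score vectors $(0,\omega_n)$ sends token $(e_i,\omega_n)$ to expert $n$. That expert can give arbitrary signs to its $d-2$ tokens. So the S'MoRE architecture has VC dimension at least $N(d-2)\ge Nd/2$. Now apply Theorem 3.1 and $L\le w$. ∎

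**Corollary 3.6.** For each input, unroll the network from its output into a tree, copying any unit that is read more than once. Each node asks for the sign of its pre-activation. Given the answers of its descendants, this is a polynomial in $\theta$ of degree at most $L$. Add a root that compares the output with the threshold. Then apply (6) with $w=1$, $\delta=L$ and $H=L+1$. ∎

### A.6 Proof of Proposition 3.7

For $f=1$, direct evaluation visits $L+1$ nodes and uses integers of polynomial length.

For $f=2$, we reduce from deciding the truth of $\mathsf Q_1b_1\cdots\mathsf Q_nb_n\,\psi(b)$ with $\psi$ in CNF. This problem is PSPACE-complete (Stockmeyer and Meyer, 1973). By adding a variable, we may assume that $b_1$ does not occur in $\psi$. Take $L=n+1$, rank 1, the token $x=1$, and scalar keys padded with zeros.

**Routing.** At depths below $n$, use the keys $(1,2,0,0)$ and let the MLP output the constant 1. Experts 1 and 2 are always selected. The $j$-th key on a path, minus 1, encodes $b_j$.

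At depth $n$, give the router one hidden unit for each clause, equal to $\mathrm{ReLU}(1-\text{sum of its literals})$. This unit is 1 if the clause is violated and 0 otherwise. Let the MLP output 1 minus twice the sum of these units, and use the keys $(1,1,-1,-1)$. The router selects $\{1,2\}$ if $\psi(b)$ holds, and $\{3,4\}$ otherwise.

**Propagation.** Let leaf expert 1 output $e_1$, and let the other leaf experts output 0. For a vector, let $S$ be its first coordinate minus its second. A node $v$ at depth $n$ then has $S(x_v)=\psi(b)$.

A node $v$ at depth $j\in[n]$ contributes the following vector to its parent, where $S=S(x_v)$:

- $(\mathrm{ReLU}(S),0)$ if $j=n$;
- $(\mathrm{ReLU}(S-1),0)$ if $j<n$ and $\mathsf Q_{j+1}=\forall$;
- $(\mathrm{ReLU}(S),\mathrm{ReLU}(S-1))$ if $j<n$ and $\mathsf Q_{j+1}=\exists$.

The constant offsets come from the rank-one term in (1). By induction from the leaves, $S$ of each contribution is the truth value of the remaining quantified formula. Hence $S(x_{\rm root})$ is 2 if the formula is true and 0 otherwise, and we take it as the readout. Padding the rank and then the token dimension with polynomially many zeros makes the instance parameter-efficient. ∎

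## B Limitations

The S'MoRE results concern one adapter with ReLU activations and a scalar readout. They do not cover smooth activations, the bottom-up router, or softmax gate weights that are trained jointly with the experts.

The bounds match for bounded fan-out in the parameter-efficient regime. For growing fan-out they differ by a factor $O(1+\log f\cdot\log L/\log w)$, and we do not know whether that factor is needed. The improvement over the level-by-level argument is asymptotic, and for bounded fan-out it appears when $L$ is large compared with $\log w$.

Finally, the VC dimension is a worst-case measure. Our results do not rule out an advantage of trees on particular tasks, such as the gains that Zeng et al. report experimentally.
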